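# Three Signs Suffice: A Short Proof That SignGD and Gradient Flow Learn Different Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasudeva, Lee, Sharan and Soltanolkotabi introduced a Gaussian mixture on which a two-layer ReLU network learns a linear boundary under gradient flow and a nonlinear one under signGD, that is, Adam without momentum. We give a short, self-contained proof that never evaluates the population gradient in closed form. One reflection determines the signs of both gradient coordinates, which solves signGD exactly. One more sign settles gradient flow. The argument removes two hypotheses from the signGD theorem. It also shows that the explicit slope threshold printed for the gradient flow theorem is too small, and supplies the optimal one. Finally, we give a short proof of the companion theorem for noiseless data.

## 1 Introduction

Two optimizers applied to the same loss can select very different predictors. Vasudeva et al. [1] made this concrete for Adam [2] and gradient descent (GD), using three Gaussian clusters in the plane. Their main result is a pair of theorems [1, Theorems 1 and 2]. Gradient flow (GF) aligns every neuron with the first axis, whereas signGD sends the positive neurons to the two diagonals.

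Their proof computes the population gradient from moments of truncated normal distributions. It then bounds three combinations of normal densities and distribution functions, using monotonicity in the data parameters and numerical checks. We know of no other proof. Since the dynamics use very little of this information, we ask:

> *Can the limiting directions be found without computing the gradient?*

They can. Below, $\omega$ is the slope parameter of the data and $\mu/\sigma$ is the signal-to-noise ratio.

- **SignGD.** The theorem in [1] assumes $\omega\ge2$, $0.8\le\mu/\sigma\le1.5$ and a small initialization. We prove it by symmetry, with no upper bound on $\mu/\sigma$ and from any initialization.
- **Gradient flow.** One further inequality proves the GF theorem on that entire range, and for all $\omega\ge1+\sqrt2$ and $\mu/\sigma\ge0.8$. This gives Theorem 1 of [1] as stated in its main text. The appendix of [1] claims the threshold $2$ in place of $1+\sqrt2$. That claim is false, and we show that $1+\sqrt2$ cannot be lowered.
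- **Noiseless data.** We prove Theorem 4 of [1] by showing that each neuron's gradient is eventually constant, without computing the trajectories.

## 2 Setup

The network is $f(W;x)=\sum_{k=1}^m a_k(w_k^\top x)_+$, with $x\in\mathbb R^2$ and fixed $a_k\in\{\pm1\}$. It is trained on the population correlation loss $-\mathbb E[yf(W;x)]$. This loss is a sum over neurons, so we study a single neuron $(a,w)$ and write $w=(w_1,w_2)$. Its negative gradient is $a\,g(w)$, where
$$g(w)=\mathbb E\big[yx\,\mathbf 1[w^\top x\ge0]\big].$$
Its *limiting direction* $\bar w_\infty$ is the unit vector along $\lim_{t\to\infty}w(t)/t$. Our statements about $\bar w_\infty$ include the claim that this limit exists and is nonzero. We set $e_1=(1,0)$ and $\operatorname{sign}(0)=0$, and write $\phi,\Phi$ for the standard normal density and distribution function.

**Gradient Descent.** GD adds $a\eta\,g(w)$ at each step, where $\eta>0$. A GF trajectory is any Lipschitz curve with $\dot w=a\,g(w)$ for almost all $t\ge0$. In particular, it may pass through the origin.

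**Adam.** With $\beta_1=\beta_2=\beta\in[0,1]$ and no stabilizing constant, the update is
$$w_j(t+1)=w_j(t)+a\eta\,\frac{\sum_{\tau\le t}\pi_{t,\tau}\,g_j(w(\tau))}{\big(\sum_{\tau\le t}\pi_{t,\tau}\,g_j(w(\tau))^2\big)^{1/2}}.\tag{1}$$
The weights $\pi_{t,\tau}\propto\beta^{t-\tau}$ sum to one, and $0/0=0$. The case $\beta=0$ is signGD, which adds $a\eta\operatorname{sign}g(w)$. The case $\beta=1$ is the limit that [1] uses to model $\beta\approx1$.

**Dataset.** For $\mu>0$ and $\omega>1$, put
$$p=\tfrac\mu2\big(\omega-\tfrac1\omega\big),\qquad q=\mu,\qquad\lambda=\tfrac\mu2\big(\omega+\tfrac1\omega\big).$$
There are three Gaussian clusters, each with covariance $\sigma^2I$. Two have label $+1$, weight $1/4$ and means $\mu_\pm=(p,\pm q)$. The third has label $-1$, weight $1/2$ and mean $(-\lambda,0)$. This is the isotropic, realizable model of [1].

## 3 Theoretical Results

Complete proofs are in Appendix A. They use no result of [1].

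### 3.1 Gaussian Data

**Assumption 1.** $\sigma>0$, $\omega\ge2$ and $\mu/\sigma\ge0.8$.

Rescaling the data changes only the speed of GF and does not affect signGD, so we take $\sigma=1$. Then
$$p\ge\tfrac34q\ge0.6,\qquad\lambda\ge\tfrac54q\ge1,\qquad\lambda>p.\tag{2}$$
The field $g$ is bounded and constant along open rays. By dominated convergence, it is continuous away from the origin.

**Proposition 1 (Coordinate Signs).** *Under Assumption 1, every $w$ satisfies $g_1(w)\ge1/40$ and $\operatorname{sign}g_2(w)=\operatorname{sign}w_2$.*

After averaging over the reflection $x_2\mapsto-x_2$, the coordinate $g_2$ compares the two classes through a function that increases in $|x_2|$ and decreases in $|x_1|$. The positive class has the larger $|x_2|$ and the smaller $|x_1|$ in distribution, so no estimate is needed.

The third sign is that of $T(w)=w_2g_1(w)-w_1g_2(w)$, which determines the direction in which GF rotates a neuron.

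**Proposition 2 (Rotation Sign).** *Under Assumption 1, suppose that $\omega\ge1+\sqrt2$ or $\mu/\sigma\le2$. Then $\operatorname{sign}T(w)=\operatorname{sign}w_2$ for every $w$.*

**Theorem 1 (Gradient Flow).** *Under the hypotheses of Proposition 2, every GF trajectory has $\bar w_\infty=a\,e_1$.*

Proposition 1 makes $aw_1$ grow linearly, and Proposition 2 then drives the slope $w_2/|w_1|$ to zero. For signGD, Proposition 1 alone gives the whole trajectory.

**Theorem 2 (SignGD).** *Under Assumption 1, for every step size and every initialization, signGD has*
$$\bar w_\infty=\begin{cases}(1,1)/\sqrt2,&a=1,\ w_2(0)>0,\\(1,-1)/\sqrt2,&a=1,\ w_2(0)<0,\\(1,0),&a=1,\ w_2(0)=0,\\(-1,0),&a=-1.\end{cases}$$

If both signs of $a$ occur, the limiting GF classifier is therefore $\operatorname{sign}(x_1)$. For a symmetric initialization at infinite width, the limiting signGD classifier is $\operatorname{sign}(3x_1+|x_2|)$.

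The extra hypothesis in Theorem 1 cannot be dropped.

**Proposition 3 (Sharpness).** *Under Assumption 1, the conclusion of Theorem 1 holds if and only if $T>0$ on $\{w_2>0\}$. If $2\le\omega<1+\sqrt2$ is fixed and $\mu/\sigma$ is large enough, it fails for every neuron with $a=1$ and $0<w_1(0)<w_2(0)$.*

### 3.2 Toy Data Setting

Now let $\sigma=0$ and, as in [1], $1+2/\sqrt3<\omega^2<3+2\sqrt2$. These bounds say exactly that
$$\Delta:=p(p+2\lambda)-q^2>0\qquad\text{and}\qquad p<q.$$
Put $\rho=\frac1\pi\arctan(p/q)$.

**Theorem 3.** *Let $a$ be a uniform sign. Independently, let $w(0)$ have a uniform direction, with $0<\|w(0)\|<\frac\eta\lambda\min(p,\Delta/4)$. Then $\bar w_\infty$ has the following distribution, and its first coordinate has the sign of $a$.*

| $\bar w_\infty$ | GD | Adam, any $\beta\in[0,1]$ |
|---|---|---|
| $-e_1$ | $1/2$ | $1/2$ |
| $e_1$ | $1/4+\rho/2$ | $\rho$ |
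| each of $(p,\pm q)/\lambda$ | $1/8-\rho/4$ | $0$ |
| each of $(1,\pm1)/\sqrt2$ | $0$ | $1/4-\rho/2$ |

For independent neurons, these probabilities are the limiting proportions as $m\to\infty$. Theorem 4 of [1] lists Adam directions proportional to $(s,\pm1)$ for some $s\in[0.72,1]$. The table shows that $s=1$.

## 4 Related Work

**Adam versus GD on this mixture.** The model and the limiting directions are due to [1]. We keep its overall plan: coordinate signs for signGD, a monotone angle and the divergence of $\int dt/t$ for GF, and activation sectors for the toy data. Our contribution is the way the signs and the toy limits are obtained. DePavia, Charisopoulos and Willett [3] also use the sign pattern of the gradient, to show that rotating the data can make the signGD boundary linear. They cite [1] for the unrotated case and quote its hypotheses as $\omega\ge1+\sqrt2$ and $0.8\le\mu/\sigma\le1.5$. Theorems 1 and 2 cover that range as well.

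**Alignment and margins.** The concentration of ReLU neurons on a few directions was studied by Maennel, Bousquet and Gelly [4]. Zhang, Zou and Cao [5] compare Adam's updates with gradient signs to identify its implicit bias on linearly separable data.

**Tools.** Symmetrization and quantile coupling are standard. The ordering of folded normal variables used below is the one-dimensional case of Anderson's inequality [6]. The proof of Theorem 3 uses the familiar Cauchy–Schwarz bound on Adam's steps and the usual potential-plus-kinetic energy for momentum methods.

## 5 Conclusion

The separation between signGD and GF follows from the signs of $g_1$, $g_2$ and $T$. The gradient pushes a positive neuron away from the first axis, but under the hypotheses of Theorem 1 it pushes too weakly to maintain the neuron's slope. GF therefore flattens the neuron. SignGD discards the size of the push and sends the neuron to a diagonal.

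## A Omitted Proofs

### A.1 Gaussian Data

**Proof of Proposition 1.** At the origin $g=\frac{p+\lambda}2e_1$, so let $w\ne0$. Let $\Omega$ be the event $|w_2x_2|>|w_1x_1|$. A sum of two terms has the sign of the term of larger magnitude, so almost surely
$$2\cdot\mathbf 1[w^\top x\ge0]=1+\operatorname{sign}(w_1x_1)\mathbf 1_{\Omega^c}+\operatorname{sign}(w_2x_2)\mathbf 1_\Omega.$$
Multiply by $yx$ and take expectations. Terms odd in $x_2$ vanish. Writing $\mathbb E_\pm$ for expectation given $y=\pm1$, we obtain
$$\begin{aligned}4g_1&=p+\lambda+\operatorname{sign}(w_1)\,(\mathbb E_+-\mathbb E_-)\big[|x_1|\mathbf 1_{\Omega^c}\big],\\4g_2&=\operatorname{sign}(w_2)\,(\mathbb E_+-\mathbb E_-)\big[|x_2|\mathbf 1_\Omega\big].\end{aligned}$$

By Cauchy–Schwarz, both expectations in the first line lie between $0$ and $\sqrt{\lambda^2+1}\le\lambda+\frac12$. Hence $4g_1\ge p-\frac12\ge0.1$, by (2).

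For the second line, let $w_2\ne0$ and let $Z$ be standard normal. For $u>0$, the probability $\mathbb P(|b+Z|\le u)$ strictly decreases in $b\ge0$, since its derivative is $\phi(u+b)-\phi(u-b)$. Within each class, $|x_1|$ and $|x_2|$ are independent variables of the form $|b+Z|$. The values of $b$ are $(p,q)$ in the positive class and $(\lambda,0)$ in the negative class.

Coupling each coordinate by quantiles therefore gives the positive sample a smaller $|x_1|$ and a strictly larger $|x_2|$. Whenever the negative sample lies in $\Omega$, which has positive probability, so does the positive sample. Thus $(\mathbb E_+-\mathbb E_-)[|x_2|\mathbf 1_\Omega]>0$. ∎

**Proof of Proposition 2.** The function $T$ is positively homogeneous and odd in $w_2$, so take a unit vector $w=(c,s)$ with $s>0$. Then
$$T(w)=\mathbb E\big[y(sx_1-cx_2)\mathbf 1[cx_1+sx_2\ge0]\big].$$
Within a cluster, these two orthogonal projections of $x$ are independent. With $z=pc-qs$, this gives
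$$4T(w)=(ps+qc)\Phi(z)-(qc-ps)\Phi(z+2qs)+2\lambda s\,\Phi(-\lambda c).\tag{3}$$
Dropping the last term and regrouping,
$$4T(w)>2ps\,\Phi(z)-(qc-ps)\big(\Phi(z+2qs)-\Phi(z)\big).$$
If $qc\le ps$, we are done. Otherwise $c>0$. Put $k=\phi(\max(z,0))$. Since $\phi$ is even and decreases on $[0,\infty)$,
$$\Phi(z)\ge\tfrac12+kz,\qquad\Phi(z+2qs)-\Phi(z)\le2qsk.$$
Substituting these bounds gives
$$4T(w)>s\big[p-2kc\,(q^2-p^2)\big].$$
If $\omega\ge1+\sqrt2$, then $p\ge q$ and the bracket is positive. If $q\le2$, then (2) gives $q^2-p^2\le\frac7{16}q^2\le\frac76p$. The bracket is again positive, because $2kc\le\sqrt{2/\pi}<\frac67$. ∎

**Proof of Theorem 1.** The derivative of $aw_1$ is $g_1$, which is bounded and at least $1/40$. So eventually $aw_1=|w_1|>0$, and $|w_1|=O(t)$. From then on, the slope $r=w_2/|w_1|$ satisfies
$$\dot r=-\frac{T(a,r)}{|w_1|}.$$
By Proposition 2, $|r|$ is nonincreasing. If its limit were positive, continuity would keep $|T(a,r)|$ bounded away from zero. This is impossible because $\int^\infty dt/|w_1|=\infty$. Hence $r\to0$, and $\dot w=a\,g(a,r)\to a\,g_1(a,0)e_1$. The average $w(t)/t$ has the same nonzero limit. ∎

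**Proof of Theorem 2.** By Proposition 1,
$$w(t+1)=w(t)+a\eta\,\big(1,\operatorname{sign}w_2(t)\big).$$
If $a=1$, the sign of $w_2$ never changes, so $w(t)/t\to\eta\,(1,\operatorname{sign}w_2(0))$. If $a=-1$, then $|w_2(t+1)|\le\max(|w_2(t)|,\eta)$. So $w_2$ is bounded and $w(t)/t\to-\eta e_1$. ∎

This completes the proof of the main result.

**Proof of Proposition 3.** The proof of Theorem 1 uses its extra hypothesis only through the sign of $T$, which gives sufficiency. Conversely, suppose $T$ is not everywhere positive on $\{w_2>0\}$. Since $T(0,1)=g_1(0,1)>0$, it has a zero $u$ there. Then $g(u)$ is a multiple of $u$, and the multiple is positive by Proposition 1. So $u+t\,g(u)$ is a trajectory for $a=1$ whose direction is not $e_1$.

Now fix $2\le\omega<1+\sqrt2$. The ratios $p/q<1$ and $\lambda/q$ are then fixed, and (3) gives
$$4T(1,1)/q\longrightarrow p/q-1<0\qquad\text{as }q\to\infty.$$
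For large $q$ we therefore have $g_2>g_1$ on the ray through $(1,1)$. Since also $g_1>0$, a neuron with $a=1$ cannot leave the cone $0<w_1<w_2$. ∎

### A.2 Toy Data

**Proof of Theorem 3.** Here
$$4g(w)=\mathbf 1[w^\top\mu_+\ge0]\,\mu_++\mathbf 1[w^\top\mu_-\ge0]\,\mu_-+2\lambda\,\mathbf 1[w_1\le0]\,e_1.$$
At least one indicator equals one, so $g_1\ge p/4$. Each algorithm therefore increases $aw_1$ by at least some fixed $\delta>0$ per step. Also $w_2g_2\ge0$. Apart from boundary rays, the plane consists of the following open convex cones and the mirror images of $B$ and $C$.

| Cone | Definition | $4g$ | Initial probability |
|---|---|---|---|
| $A$ | $w^\top\mu_\pm>0$ | $(2p,0)$ | $\rho$ |
| $B$ | $w_1>0,\ w^\top\mu_-<0$ | $(p,q)$ | $1/4-\rho/2$ |
| $C$ | $w_1<0,\ w^\top\mu_+>0$ | $(p+2\lambda,q)$ | $1/4-\rho/2$ |
| $D$ | $w^\top\mu_\pm<0$ | $(2\lambda,0)$ | $\rho$ |

Cauchy–Schwarz gives the following bound for Adam.

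$(*)$ *Terms of total weight $\theta$ in the numerator of (1) contribute at most $\eta\sqrt\theta$, in absolute value, to that coordinate's step.*

Suppose $g(w(t))$ is eventually a constant $g^*$. Any fixed finite set of times has weight tending to zero, so Adam's steps tend to $a\eta\operatorname{sign}g^*$. For a zero coordinate of $g^*$ this uses $(*)$. The GD steps eventually equal $a\eta g^*$. It therefore suffices to find the cone in which each neuron ends.

*Positive neurons.* A neuron starting in $A$ takes steps along $e_1$ and stays in $A$. For a neuron starting in $B$, GD steps along $(p,q)$, and Adam takes steps $\eta(b,1)$ with $0<b\le1$, because $g_2$ is constant. These vectors lie in $B$ since $p<q$, so the neuron stays in $B$.

For the other cones, note that $|w(0)^\top\mu_\pm|\le\lambda\|w(0)\|<\eta\min(p,\Delta/4)$.

- From $C$ or $D$, the first GD step $v$ has $v^\top\mu_\pm\ge\eta\Delta/4$, so GD lands in $A$.
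- From $D$, the first Adam step $v=\eta e_1$ has $v^\top\mu_\pm=\eta p$, so Adam lands in $A$.
- From $C$, the first Adam step $\eta(1,1)$ makes $w_1$ positive and keeps $w^\top\mu_-$ negative, so Adam lands in $B$.

Neither Adam transition changes $g_2$, so in every case the preceding argument keeps the neuron where it lands. Adding the probabilities and multiplying by $\mathbb P(a=1)=1/2$ gives the last three rows of the theorem's table.

*Negative neurons.* We show that they end in $D$, which gives the direction $-e_1$. Since $w_1(t)\le w_1(0)-\delta t$, it is enough that $w_2=o(t)$. Under GD, $w_2$ takes bounded steps that never point away from zero, so it is bounded.

Consider Adam with $\beta<1$, and let $t\ge K\ge1$. If $w_2(t)>K\eta$, then $w_2>0$, and hence $g_2\ge0$, at the last $K$ times. Earlier times have total weight at most $\beta^K$, so by $(*)$ the next step raises $w_2$ by at most $\eta\beta^{K/2}$. Together with the mirror argument, this gives $\limsup|w_2(t)|/t\le\eta\beta^{K/2}$. Now let $K\to\infty$.

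For $\beta=1$ we argue directly. Let $n_t$ count the vectors $\mu_\pm$ with $w(t)^\top\mu_\pm\ge0$, and put
$$\xi_t=\frac{4g_2(w(t))}q,\qquad S_t=\sum_{\tau\le t}\xi_\tau,\qquad h_t=\eta\Big((t+1)\max\Big(1,\sum_{\tau\le t}\xi_\tau^2\Big)\Big)^{-1/2}.$$
Then $\xi_t^2\le n_t$, the sequence $h_t$ decreases to zero, and $w_2(t+1)-w_2(t)=-h_tS_t$. The convex function $V(w)=\big((w^\top\mu_+)_++(w^\top\mu_-)_+\big)/q$ has the subgradient $(n_{t+1}p/q,\ \xi_{t+1})$ at $w(t+1)$. Consequently
$$\begin{aligned}V(w(t+1))-V(w(t))&\le-n_{t+1}\delta p/q-h_tS_t\xi_{t+1},\\ \tfrac12h_{t+1}S_{t+1}^2-\tfrac12h_tS_t^2&\le h_tS_t\xi_{t+1}+\tfrac12h_tn_{t+1}.\end{aligned}$$
For large $t$, the nonnegative energy $V+\frac12hS^2$ thus falls by at least $n_{t+1}\delta p/(2q)$ per step. So eventually $n_t=0$, which means $w(t)\in D$. ∎

## B Discussion

Two explicit constants in the appendix of [1] need correction. Neither affects the main-text statements of [1], which leave the constants unspecified.

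First, the GF theorem is claimed there for all $\omega\ge2$ and $\mu/\sigma\ge0.8$, which Proposition 3 rules out. The proof in [1] bounds $\phi$ at a point of $[-\lambda,\lambda]$ from above by $\phi(\lambda)$, but that inequality goes the other way. In the strip $2\le\omega<1+\sqrt2$, $\mu/\sigma>2$, Proposition 3 gives an exact criterion through formula (3). We have not computed the boundary that it defines.

Second, the initialization radius for the toy data in [1] contains the term $\eta\Delta/(4p)$, where we have $\eta\Delta/(4\lambda)$. For small $\Delta$ this term determines the radius. GD then sends a positive neuron of norm $\eta\Delta/(4p)$ with direction near $-\mu_-$ from $C$ into $B$ instead of $A$, which changes the stated probabilities.

Theorem 3 of [1] compares the test errors of two fixed classifiers. It does not concern the training dynamics, and we do not treat it here.
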